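# A Simple One-Sided Proof of the Regret Bound for Chernoff Interval Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff Interval Estimation is an algorithm of Streeter and Smith for the classical k-armed bandit problem. Its regret bound scales with the square root of the best arm's mean payoff. The original analysis, like the textbook analysis of such algorithms, must show both that the best arm is not underestimated and that the other arms are not overestimated. We give a short, self-contained proof that needs only the first of these. It applies one lower-tail inequality to one arm and handles the remaining arms deterministically. The proof covers every number of arms and halves the leading constant of the original bound.

## 1 Introduction

A player in the k-armed bandit problem makes $n$ successive choices among $k$ arms. Each pull produces an independent payoff in $[0,1]$ from an unknown distribution belonging to the chosen arm. If $\mu^*$ is the largest of the $k$ means, the player's *expected regret* is $\mu^* n$ minus the expected total payoff.

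Streeter and Smith [7] introduced Chernoff Interval Estimation for this problem and built their algorithm for the max k-armed bandit problem on it. Their main theorem [7, Theorem 1] states that, with confidence parameter $\delta$, its expected regret is at most

$$
(1-\delta)\,2\sqrt{3\mu^* n(k-1)\alpha}+\delta\mu^* n,
\qquad\text{where } \alpha=\ln\frac{2nk}{\delta}. \tag{1}
$$

This note gives a simpler proof of (1) for the same algorithm under the same assumptions.

### 1.1 Motivations

The usual analysis charges each pull the gap between $\mu^*$ and the mean of the pulled arm. This creates work that can be avoided.

*Example 1.* Let $\mu^*=0.5$, and suppose that an arm of mean $0.1$ happens to pay $1$ on each of its first 100 pulls. Charged by the gap, these pulls cost $40$. In fact they earned $50$ more than the benchmark $100\mu^*$.

A proof that charges gaps must show that such lucky streaks are rare, which takes an upper-tail inequality for every suboptimal arm. We charge each pull $\mu^*$ minus the payoff it actually produced. Lucky streaks then do no harm. Moreover, the algorithm's own index turns out to test whether an arm's accumulated charge is small.

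### 1.2 Contributions

1. We prove (1) using a tail bound for the best arm alone. The means of the other arms never enter the proof, and we do not bound how often any individual arm is pulled.
2. The argument treats all $k$ at once, whereas [7] writes out the case $k=2$. It also removes the leading factor 2 from (1).

### 1.3 Related Work

The closest earlier argument we know is the *regret balancing* analysis of Abbasi-Yadkori, Pacchiano and Phan [1, Theorem 2.1]. For a different selection rule, they bound the realized regret of each base learner at its last use, assuming a guarantee only for the best learner. We take this way of accounting from them. Esmaeili, Shin and Slivkins [3] prove a related robustness result: the UCB algorithm earns the mean of the best honest arm, up to $o(n)$ in total, whatever strategies the other arms follow.

Examining each arm's last pull and summing square roots by concavity is standard; see Slivkins [6, §1.3]. So is reading an index as the inverse of a tail bound, as in KL-UCB [4]. Our Fact 1 is an inequality form of [7, Fact 1], and our Lemma 1 is the one-arm case of [7, Lemma 1]. Both are proved here. What we add is the observation that Fact 1, applied to *every* arm at the single level $\mu^*$, makes the accounting of [1] work for Chernoff Interval Estimation. We compare the proofs in §2.2.

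## 2 Chernoff Interval Estimation

Fix integers $n,k\ge 1$ and $\delta\in(0,1]$, and let $\alpha=\ln(2nk/\delta)$. The algorithm of [7] records the number $n_i$ of pulls of arm $i$ and the total payoff $x_i$ from those pulls.

> Procedure **ChernoffIntervalEstimation**$(n,\delta)$:
>
> 1. Start with $x_i=n_i=0$ for every arm $i$.
> 2. In each of $n$ rounds:
>
>    (a) Choose an arm $i$ with the largest index
>    $$U_i=\begin{cases}\dfrac{x_i+\alpha+\sqrt{2x_i\alpha+\alpha^2}}{n_i}&\text{if } n_i>0,\\[2mm] \infty&\text{if } n_i=0.\end{cases}$$
>
>    (b) Pull it, add the payoff to $x_i$, and add 1 to $n_i$.

Here $U_i$ is the quantity written $U(x_i/n_i,\,n_i)$ in [7]. Ties may be broken by any rule that does not look at future payoffs.

### 2.1 Analysis

Number the arms so that arm 1 has mean $\mu^*$, and define the *shortfall* of arm $i$ as

$$D_i=\mu^* n_i-x_i .$$

Fact 1 says that an arm's index is at least $\mu^*$ exactly when its shortfall is small. Lemma 1 uses one direction to keep the index of arm 1 high. Lemma 2 uses the other direction to keep every shortfall low. Theorem 1 adds up the shortfalls.

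The only tail bound required is the following standard one, whose usual proof we include.

**Chernoff's inequality (lower tail).** *If $X$ is a sum of $s\ge1$ independent random variables in $[0,1]$, each of mean $\mu$, then*

$$\mathbb P\left[\mu s-X>\sqrt{2\alpha\mu s}\right]\le e^{-\alpha}.$$

*Proof.* The case $\mu=0$ is trivial. Otherwise let $\lambda=\sqrt{2\alpha/(\mu s)}$. For $y\in[0,1]$ we have $e^{-\lambda y}\le 1-\lambda y+\lambda^2y/2$, so each summand $Y$ satisfies $\mathbb E[e^{-\lambda Y}]\le e^{-\lambda\mu+\lambda^2\mu/2}$. By independence, $\mathbb E[e^{\lambda(\mu s-X)}]\le e^{\lambda^2\mu s/2}=e^{\alpha}$. The event in question is $e^{\lambda(\mu s-X)}>e^{2\alpha}$, so Markov's inequality gives the bound. □

**Fact 1.** *For every arm $i$, at every point of a run,*

$$U_i\ge\mu^*\quad\Longleftrightarrow\quad D_i\le\sqrt{2\alpha\mu^* n_i}.$$

*Proof.* If $n_i=0$, both sides hold. Otherwise consider $q(z)=z^2-\sqrt{2\alpha}\,z-x_i$. Its roots $z_\pm=\sqrt{\alpha/2}\pm\sqrt{\alpha/2+x_i}$ satisfy $z_-\le0<z_+$ and

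$$z_+^2=x_i+\alpha+\sqrt{2x_i\alpha+\alpha^2}=n_iU_i .$$

Hence for $z\ge0$ we have $z^2\le n_iU_i$ if and only if $q(z)\le0$. Take $z=\sqrt{\mu^*n_i}$. □

**Lemma 1.** *With probability at least $1-\frac{\delta}{2k}$, we have $U_1\ge\mu^*$ throughout the run.*

*Proof.* Draw $n$ payoffs for arm 1 in advance, to be revealed in order, and let $X_s$ be the sum of the first $s$. By Fact 1, $U_1$ can fall below $\mu^*$ only if $\mu^*s-X_s>\sqrt{2\alpha\mu^*s}$ for some $s\in\{1,\dots,n\}$. By Chernoff's inequality and a union bound, this has probability at most $ne^{-\alpha}=\frac{\delta}{2k}$. □

**Lemma 2.** *If $U_1\ge\mu^*$ throughout a run, then at the end of that run every arm $i$ satisfies*

$$D_i\le\sqrt{(2\alpha+1)\mu^*n_i}.$$

*Proof.* An arm that was never pulled has $D_i=0$. Otherwise, consider the moment just before the last pull of arm $i$. The arm had been pulled $n_i-1$ times, and because it was chosen, $U_i\ge U_1\ge\mu^*$. By Fact 1 its shortfall was at most $\sqrt{2\alpha\mu^*(n_i-1)}$. The last pull adds at most $\mu^*\le\sqrt{\mu^*}$. By the Cauchy–Schwarz inequality,

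$$D_i\le\sqrt{\mu^*}\left(\sqrt{2\alpha}\,\sqrt{n_i-1}+1\right)\le\sqrt{\mu^*}\,\sqrt{2\alpha+1}\,\sqrt{n_i}. \qquad\square$$

**Theorem 1.** *ChernoffIntervalEstimation$(n,\delta)$ has expected regret at most*

$$(1-\delta)\sqrt{3\mu^*n(k-1)\alpha}+\delta\mu^*n .$$

*In particular, (1) holds.*

*Proof.* For $k=1$ the expected regret is zero. So let $k\ge2$, which gives $\alpha\ge\ln4>1$.

At the end of the run $\sum_i n_i=n$, so the expected regret is $\mathbb E\left[\sum_i D_i\right]$. In each round, $D_1$ either stays fixed or changes by $\mu^*$ minus a fresh payoff of mean $\mu^*$. The arm is chosen before that payoff is seen, so $\mathbb E[D_1]=0$. The expected regret is therefore $\mathbb E[Z]$, where $Z=\sum_{i\ge2}D_i$.

By Lemmas 1 and 2 and the Cauchy–Schwarz inequality, with probability at least $1-\delta$,

$$Z\le\sqrt{3\alpha\mu^*}\,\sum_{i\ge2}\sqrt{n_i}\le\sqrt{3\mu^*n(k-1)\alpha}.$$

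Since payoffs are nonnegative, we also always have $Z\le\mu^*n$. Let $B$ be the smaller of these two bounds. Then

$$\mathbb E[Z]\le B+\delta(\mu^*n-B)=(1-\delta)B+\delta\mu^*n,$$

which proves the theorem. □

### 2.2 Discussion and Related Work

**The Original Proof.** After showing that the indices are upper confidence bounds, Streeter and Smith bound the number of pulls of each suboptimal arm [7, Lemma 2]. For an arm of mean $\mu_i$, one claim uses an upper-tail inequality to keep its empirical mean below $\sqrt{\mu_i\mu^*}$. A second claim deduces that its index drops below $\mu^*$. The resulting regret bound is then maximized over the unknown gap. The deterministic Lemma 2 and one sum over arms replace all of these steps.

Dropping the upper tail also avoids a technical problem. The bound $\exp(-s\mu\beta^2/3)$ on $\mathbb P[X>(1+\beta)\mu s]$ holds for $0<\beta\le1$ but can fail for large $\beta$. It is applied in [7] with $\beta=\sqrt{\mu^*/\mu_i}-1$, which is unbounded. Theorem 1 confirms that the stated result is unaffected.

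**The Textbook Proof.** The shortest standard analysis we know of an algorithm of this kind is the "clean event" proof [6, §1.3.3] for the UCB1 algorithm of Auer et al. [2]. It rests on the chain

$$\mu_i+2r_i\ \ge\ U_i\ \ge\ U_1\ \ge\ \mu^*,$$

where $i$ is the chosen arm and $r_i$ is its confidence radius. The first inequality requires concentration for arm $i$. For Chernoff Interval Estimation the radius depends on the observed payoffs. That route therefore needs a variance-sensitive upper-tail bound, a comparison of the random radius with one expressed through $\mu^*$, and control of the additive terms of order $\alpha/n_i$. Our proof uses only the last two inequalities of the chain and needs none of those three steps. The factor $\sqrt{\mu^*}$ comes directly from Fact 1.

Sharper rates are known for other algorithms through longer analyses. For example, Qin, Jun and Zhang [5] obtain $O\big(\sqrt{\mu^*(1-\mu^*)nk\ln k}+k\ln n\big)$ for Kullback–Leibler Maillard sampling.

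**Nonstochastic Arms.** Lemma 1 concerns only arm 1, and Lemma 2 uses only that payoffs are nonnegative. Suppose that arm 1 has independent payoffs in $[0,1]$ with mean $\mu^*$, while an adversary chooses nonnegative payoffs for the other arms. Summing Lemma 2 over all $k$ arms shows that, with probability at least $1-\frac{\delta}{2k}$, the total payoff is still at least

$$\mu^*n-\sqrt{(2\alpha+1)\mu^*nk}.$$

This is an explicit high-probability counterpart, for Chernoff Interval Estimation, of the robustness of UCB shown in [3].

## 3 Conclusions

An arm's index in Chernoff Interval Estimation is at least $\mu^*$ exactly when its total payoff falls short of $\mu^*n_i$ by at most $\sqrt{2\alpha\mu^*n_i}$. With high probability the best arm always passes this test, and then every arm passes it whenever it is chosen. Summing over the arms gives the regret bound of Streeter and Smith for all $k$, with half the leading constant.
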